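# What a Good Initialization Guarantees: Sharp On-Average Stability of Non-convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent stability bounds for Stochastic Gradient Descent (SGD) suggest judging an initialization by two numbers: its excess risk $\Delta$ and the expected spectral norm $h$ of the loss Hessian at it. We determine what these numbers can guarantee. Consider one pass over $m$ examples with step size $\alpha$, on bounded, Lipschitz, smooth non-convex losses with a Lipschitz Hessian. The worst-case generalization error has a phase transition at $(\alpha m)^3(\Delta+\alpha)\approx1$, which we locate up to logarithmic factors. Below it, the error is $\Theta(\alpha)$, as for convex losses. Above it, the error is $\Theta(hD^2+D^3)$, where $D=\min\{1,\sqrt{\Delta\alpha m}+\alpha^{5/3}m\}$. Thus a small initial excess risk protects a polynomially long run, whereas initial curvature affects only a coefficient. In particular, starting at a perfectly flat global minimizer of the risk guarantees generalization if and only if $\alpha=o(m^{-3/5})$.

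## 1 Introduction

Non-convex models are often trained by running SGD from a point that is already good, such as a model fitted to a related task. One expects this to reduce overfitting. Classical stability analysis [1, 2] cannot express that expectation, because it treats all starting points alike. For constant step sizes its bounds grow exponentially in the sum of the steps, and become vacuous once that sum exceeds a multiple of the logarithm of the sample size.

Kuzborskij and Lampert [3] brought the initialization into the analysis. For losses with a Lipschitz Hessian, they bounded on-average stability through the risk and the expected curvature at the starting point, and proposed screening initializations by these two quantities. Their non-convex theorem requires steps $c/t$ with $c=O(1/\ln^2T)$, so the sum of the steps tends to zero with the horizon $T$. This leaves a basic question about the proposal. *Once an initialization has passed the screening, how long can we train from it, and how much can we then overfit?*

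**Our main result** answers this question for one pass with a constant step size. We find the worst-case generalization error as a function of both screening statistics. The upper and lower bounds agree up to absolute constants outside a polylogarithmic transition window.

The two statistics play different roles. A small excess risk makes SGD as stable as on a convex problem for a polynomially long time, although the individual losses may have negative curvature of order one. Small initial curvature does not extend this time. It only reduces the error in an intermediate range of step sizes.

Even perfect scores give limited protection. From a global minimizer at which every loss has zero Hessian, the convex rate is lost at step size about $m^{-3/4}$, and the error can be constant at step size $m^{-3/5}$. Both are below the customary choice $m^{-1/2}$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the upper bounds, their tightness, and the consequences for transfer learning. Section 5 concludes. All proofs are in Appendix A.

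## 2 Related Work

The link between stability and generalization was developed in [1, 4] and applied to SGD in [2]. Data-dependent refinements include [3, 5]. Zhang et al. [6] sharpened the non-convex bounds for steps $c/t$ and showed that trajectories can separate exponentially under constant steps. Their lower bounds concern uniform stability, which does not bound the generalization error from below, and they leave on-average lower bounds open. We give such lower bounds for constant steps.

Longer non-convex runs have been analyzed under further structure, including weak convexity [7], overparameterized shallow networks [8], and the Polyak–Łojasiewicz condition [9]. The last step in our proof of Theorem 1 is a weak convexity argument of this kind. Here, however, weak convexity is deduced from the initial excess risk, and it is needed only for the population risk.

Our upper bounds rest on an estimate of how far SGD travels, of the type called "improve or localize" [10]. The scales in this estimate already appear in the saddle point analysis of Fang, Lin and Zhang [11], and we do not claim its exponent as new. We need all moments at a fixed iterate, with no logarithm in the leading term, so we give a separate proof. It uses a fact also exploited in [12]: under a Lipschitz Hessian, a moving average of gradients is close to the gradient at the moving average.

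Our lower bound borrows two ideas. The first is to attach a direction to each possible sample [13] and have the iterates record the sample [14], as was done for convex problems. The second is that anisotropic noise in an asymmetric periodic potential produces directed motion, which is the principle of Brownian ratchets [15]. Drori and Shamir [16] used a different noise-driven construction for optimization lower bounds. We combine these ideas to make SGD memorize from a global minimizer, at the rate that the upper bound permits.

## 3 Stability of Stochastic Gradient Descent

### 3.1 Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. No constant depends on the dimension.

The training set $S=(z_1,\dots,z_m)$, with $m\ge3$, is drawn i.i.d. from $\mathcal D$. For a loss $f$ and $w\in\mathbb R^d$, let
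$$R(w)=\mathbb E_z f(w,z),\qquad \widehat R_S(w)=\frac1m\sum_{i=1}^mf(w,z_i),\qquad R^\star=\inf_wR(w).$$

**Definition 1 (Admissible loss).** A loss is admissible if every $f(\cdot,z)$ takes values in $[0,1]$, and $f(\cdot,z)$, $\nabla f(\cdot,z)$ and $\nabla^2f(\cdot,z)$ are all 1-Lipschitz.

These are the assumptions on the loss in [3, Theorem 4], with unit constants. Larger constants are handled by rescaling the loss and the step size.

SGD starts at a point $w_1$ that does not depend on $S$ and visits the examples once, in random order. Since the data are i.i.d., we may relabel them and write
$$w_{t+1}=w_t-\alpha\nabla f(w_t,z_t),\qquad t=1,\dots,m.$$
Throughout, $\alpha\in[1/m,1]$, and $\tau=\alpha m$ is the sum of the step sizes.

### 3.2 Worst-Case Stability of an Initialization

The on-average stability of [3] is $\sup_i\mathbb E[f(A_S,z)-f(A_{S^{(i)}},z)]$. Here $A_S$ is the output, and $S^{(i)}$ has its $i$-th example replaced by an independent $z$. Under a random order the expectation does not depend on $i$, and it equals the generalization error
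$$\epsilon(\mathcal D,w_1)=\mathbb E\big[R(w_{m+1})-\widehat R_S(w_{m+1})\big].$$
Stopping after $T<m$ steps needs no separate treatment: the error is then $T/m$ times that of a full pass over $T$ examples.

**Definition 2 (Guaranteed stability).** For $\Delta,h\in[0,1]$, let $\epsilon^\star(\Delta,h)$ be the supremum of $\epsilon(\mathcal D,w_1)$ over all dimensions, admissible losses, distributions and initializations such that
$$R(w_1)-R^\star\le\Delta,\qquad \mathbb E_z\|\nabla^2f(w_1,z)\|\le h.\tag{1}$$

Thus $\epsilon^\star$ is the best generalization bound that can be stated in terms of $m,\alpha,\Delta$ and $h$. Its behavior depends on
$$\Gamma=\tau^3(\Delta+\alpha),\qquad D=\min\big\{1,\ \sqrt{\Delta\tau}+\alpha^{2/3}\tau\big\}.$$

## 4 Main Results

### 4.1 Short Runs

**Theorem 1.** *Let $f$ be admissible and let (1) hold. If $\Gamma\le\ln^{-3}m$, then $\epsilon(\mathcal D,w_1)\le C\alpha$.*

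This is the bound $O(\tau/m)$ that [2] obtains for convex losses. It holds here until $\tau$ is about $(\Delta+\alpha)^{-1/3}$, which can be a power of $m$. It does not involve $h$.

### 4.2 Long Runs

For longer runs, neighboring trajectories can separate. The error is then controlled by the distance that SGD can cover.

**Theorem 2.** *Let $f$ be admissible, let (1) hold, and put $\bar D^2=\tau(\Delta+\alpha\ln m+\alpha^{4/3}\tau)$. Then*
$$\epsilon(\mathcal D,w_1)\le C\Big(\frac{\bar D}{\sqrt m}+h\bar D^2+\bar D^3\Big).$$

### 4.3 Tightness

Once the distance is bounded, Theorem 2 allows SGD to reach the most overfitted point within that distance. Our main theorem shows that this loses only a constant factor.

**Theorem 3.** *There is an absolute $m_0$ such that, for all $m\ge m_0$, $\alpha\in[1/m,1]$ and $\Delta,h\in[0,1]$,*
$$\epsilon^\star(\Delta,h)=\begin{cases}\Theta(\alpha)&\text{if }\ \Gamma\le\ln^{-3}m,\\ \Theta(hD^2+D^3)&\text{if }\ \Gamma\ge\ln^5m,\end{cases}$$
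*with absolute constants. In the second case, the lower bound $cD^3$ is attained in dimension $O(m^2)$ by a loss with $\nabla^2f(w_1,z)=0$ for all $z$.*

The transition can be abrupt. When $\Delta\gg\alpha$, increasing $\alpha$ by a polylogarithmic factor takes the error from order $\alpha$ to at least order $\Delta+h\Delta^{2/3}$. Setting $\Delta=0$ gives the following.

**Corollary 1.** *Let $\alpha=m^{-a}$ for a fixed $a\in[0,1]$. Then*
$$\epsilon^\star(0,h)=\begin{cases}\Theta(m^{-a})&\text{if }\ a>3/4,\\ \Theta\big(h\,m^{2-10a/3}+m^{3-5a}\big)&\text{if }\ 3/5<a<3/4,\\ \Theta(1)&\text{if }\ a\le3/5.\end{cases}$$

Using the standard descent inequality [3, Lemma 3] in our arguments would replace $\alpha^{4/3}\tau$ by $\alpha\tau$, and give only the thresholds $a=4/5$ and $a=2/3$. The same inequality shows that the expected risk stays within $o(1)$ of $R^\star$ when $a>1/2$. So for $1/2<a\le3/5$, a single pass can lower the training loss by a constant although there is nothing left to learn.

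### 4.4 Application to Transfer Learning

In the transfer scheme of [3], the candidate initializations are models trained on source tasks. Ranking them by risk is the same as ranking them by $\Delta$. Theorem 3 says what a candidate's scores guarantee on fresh target data.

**Corollary 2.** *Let $\alpha,\Delta,h$ depend on $m$, with $\alpha m\ge\ln^3m$. Then $\epsilon^\star(\Delta,h)\to0$ if and only if $\alpha m\Delta\to0$ and $\alpha m^{3/5}\to0$. For $\Delta=0$ the restriction on $\alpha m$ is unnecessary.*

Up to logarithms, a source therefore guarantees the convex rate until $\tau\approx(\Delta+\alpha)^{-1/3}$, and a small error until $\tau\approx(\Delta+\alpha^{2/3})^{-1}$. Neither horizon depends on curvature. Screening by curvature helps between the two horizons, where it can reduce the guarantee from $D^2$ to $D^3$. Reducing $h$ below $D$ brings no further gain.

## 5 Conclusions and Future Work

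We determined the best generalization guarantee that the excess risk and curvature of an initialization can give for one-pass, constant-step SGD.

Several cases remain open. Theorem 3 does not cover the window $\ln^{-3}m<\Gamma<\ln^5m$. Our hard instances depend on $m$ and $\alpha$, and they use exponential dimension for the term $hD^2$. They also have $R^\star$ of constant order, so better bounds may hold for nearly realizable problems. Finally, it would be useful to know how the horizons change with several passes or with higher-order smoothness.

## A Proofs

### A.1 Preliminaries

We use the vector Azuma inequality [17, Theorem 3.5]. If martingale differences in $\mathbb R^d$ satisfy $\|d_k\|\le b_k$ for constants $b_k$, and $b^2=\sum_kb_k^2$, then $\mathbb P(\|\sum_kd_k\|\ge r)\le2e^{-r^2/(2b^2)}$. Hence $\|\sum_kd_k\|_{L^p}\le Cb\sqrt p$.

The first lemma is deterministic. It shows that a suitable moving average of a perturbed gradient trajectory nearly decreases the risk. The averaging rate increases where the trajectory moves quickly. Differential relations hold almost everywhere, and integrals without limits are over $[0,H]$.

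**Lemma 1.** *Let $R$ be 1-Lipschitz with a 1-Lipschitz Hessian. Let $w:[0,H]\to\mathbb R^d$ be a step function, and let $\mu>0$ be Lipschitz with $|\dot\mu|\le\mu^2/10$. Define $x$ and $a=w-x$ by*
$$\dot x=-\nabla R(w)+\mu a,\qquad x(0)=w(0).$$
*Then there is a continuous $\lambda\ge\mu$ such that the solution of $\dot y=\lambda(w-y)$, $y(0)=w(0)$, satisfies*
$$R(y(H))-R(w(0))+\frac14\int\|\dot y\|^2\le\frac{C}{\mu(0)}+C\int\big(\mu^2\|a\|^2+\|a\|^4\big).$$

*Proof.* **1) Choice of the rate.** For a positive continuous $\lambda$, put $\Lambda(t)=\int_0^t\lambda$, $u=w-y$, and
$$Q(t)=\int e^{-|\Lambda(t)-\Lambda(s)|/5}\,\|u(s)\|^2\lambda(s)\,ds.$$
The point $y(t)$ is the mean of $w$ under the probability measure $\pi_t$ on $[0,t]$ given by $\pi_t([0,s])=e^{\Lambda(s)-\Lambda(t)}$. So $\|u\|$ is at most the diameter $d_0$ of the range of $w$. This gives $Q\le10d_0^2$. We also have $|\dot Q|\le\lambda Q/5$.

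The map $\lambda\mapsto\sqrt{\mu^2+100Q}$ therefore sends the closed convex set
$$\big\{\lambda\in C[0,H]:\ \mu\le\lambda\le(\max\mu^2+1000d_0^2)^{1/2}\big\}$$
continuously into a uniformly Lipschitz subset of itself. By Schauder's theorem it has a fixed point, which we take as $\lambda$.

Differentiating $\lambda^2=\mu^2+100Q$ gives $|\dot\lambda|\le\lambda^2/10$. Hence $\lambda(t)\le\lambda(s)e^{|\Lambda(t)-\Lambda(s)|/10}$. Write $J=\int\|\dot y\|^2=\int\lambda^2\|u\|^2$. Fubini's theorem gives $\int\lambda^2Q\le20J$, and since $100Q\le\lambda^2$,
$$\int Q^2\le J/5.\tag{2}$$
By Cauchy–Schwarz,
$$I:=\int\lambda^2\|a\|^2\le\int\mu^2\|a\|^2+100\Big(\frac J5\int\|a\|^4\Big)^{1/2}.\tag{3}$$

**2) Averaged gradients.** Let $G(t)$ be the mean of $\nabla R(w)$ under $\pi_t$, so that $\dot G=\lambda(\nabla R(w)-G)$. The variance $V$ of $w$ under $\pi_t$ satisfies $\dot V=\lambda(\|u\|^2-V)$ and $V(0)=0$. Thus $V\le Q$. When $\nabla R$ is expanded around $y(t)$, the linear term averages to zero, so
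$$\|G-\nabla R(y)\|\le Q/2.\tag{4}$$
Put $e=G+\lambda(x-y)$. Using $x-y=u-a$, we compute
$$\dot e=\lambda(k-e),\qquad k=(\mu-\lambda)a+(\dot\lambda/\lambda)(u-a).$$
Here $\|k\|^2\le3\lambda^2\|a\|^2+\|\dot y\|^2/50$. Moreover,
$$\frac d{dt}\frac{\|e\|^2}{\lambda}\le-2\|e\|^2+2\|e\|\|k\|+\frac{\|e\|^2}{10}\le-\|e\|^2+2\|k\|^2.$$
Since $\|e(0)\|\le1$, it follows that
$$\int\|e\|^2\le\frac1{\mu(0)}+6I+\frac J{25}.\tag{5}$$

**3) Descent.** We have $\nabla R(y)+\dot y=(\nabla R(y)-G)+e+\lambda a$. By (4),
$$\frac d{dt}R(y)+\frac12\|\dot y\|^2\le\frac12\|\nabla R(y)+\dot y\|^2\le\frac32\Big(\frac{Q^2}4+\|e\|^2+\lambda^2\|a\|^2\Big).$$
By (2) and (5), the right side integrates to at most $0.135J+10.5I+3/(2\mu(0))$. By (3) and Young's inequality,
$$10.5I\le0.1J+C\int(\mu^2\|a\|^2+\|a\|^4).$$
Moving the terms in $J$ to the left proves the claim. ∎

**Lemma 2.** *Under the assumptions of Theorem 2, for all $T\le m$ and $p\ge1$,*
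$$\big\|\,\|w_{T+1}-w_1\|^2\big\|_{L^p}\le Cp^2\bar D^2.$$

*Proof.* Apply Lemma 1 to each realization, with $H=\alpha T$, $w(t)=w_k$ on $[(k-1)\alpha,k\alpha)$, and $\mu=1/\theta$, where
$$\theta(t)=\min\{\alpha^{-1/3},\ \alpha+t/10,\ \alpha+(H-t)/10\}\ge\alpha.$$
For $s\le t$ let $\phi_t(s)=\exp(-\int_s^t\mu)$. Since $\theta(s)\le\theta(t)+(t-s)/10$,
$$\int_0^t\phi_t(s)\,ds\le\int_0^\infty\Big(1+\frac r{10\theta(t)}\Big)^{-10}dr\le2\theta(t).\tag{6}$$

**1) The perturbation.** Solving the linear equation for $a$ gives, for $t<H$,
$$a(t)=\int_0^t\phi_t(s)\nabla R(w(s))\,ds-\alpha\sum_{k\alpha\le t}\phi_t(k\alpha)\nabla f(w_k,z_k).$$
The function $\phi_t$ is increasing and takes values in $[0,1]$. Comparing the integral with its Riemann sum shows that $a(t)$ is within $2\alpha$ of
$$-\alpha\sum_{k\alpha\le t}\phi_t(k\alpha)\big(\nabla f(w_k,z_k)-\nabla R(w_k)\big).$$
The weights in this martingale sum are deterministic, and (6) gives $\alpha\sum_k\phi_t(k\alpha)^2\le3\theta(t)$. Hence $\|a(t)\|_{L^p}\le C\sqrt{p\alpha\theta(t)}$. By Minkowski's inequality, $Z=\int(\mu^2\|a\|^2+\|a\|^4)$ satisfies
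$$\|Z\|_{L^p}\le Cp^2\int\Big(\frac\alpha\theta+\alpha^2\theta^2\Big)\le Cp^2\big(\alpha\ln m+\alpha^{4/3}\tau\big).$$

**2) The endpoint.** Since $\lambda\ge\mu$, we have $\pi_H([0,s])\le\phi_H(s)$. By (6), the mean of $H-s$ under $\pi_H$ is at most $2\alpha$. Also $\|w_{T+1}-w(s)\|\le H-s+\alpha$. Therefore $\|w_{T+1}-y(H)\|\le3\alpha$.

Finally, $\|y(H)-w_1\|^2\le H\int\|\dot y\|^2$ and $R(y(H))\ge R(w_1)-\Delta$. Lemma 1 now gives
$$\|w_{T+1}-w_1\|^2\le C\tau(\Delta+\alpha+Z).$$
This inequality does not involve $\lambda$, so no measurable choice of the fixed point is needed. Taking $L^p$ norms finishes the proof. ∎

### A.2 Upper Bounds

*Proof of Theorem 1.* **1) Confinement.** We have $\tau^2\bar D^2\le2\Gamma\ln m\le2/\ln^2m$. Apply Lemma 2 with $p=4\ln m$, Markov's inequality and a union bound. With probability at least $1-m^{-3}$, all iterates lie in the ball $B$ of radius $C_1/\tau$ around $w_1$, for an absolute $C_1$.

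**2) Curvature on the ball.** For a unit vector $v$, Taylor's theorem gives
$$-2\Delta\le R(w_1+v/\tau)+R(w_1-v/\tau)-2R(w_1)\le\frac{v^\top\nabla^2R(w_1)v}{\tau^2}+\frac1{3\tau^3}.$$
Since $\Delta\tau^3\le1$, we get $\nabla^2R\succeq-(C_2/\tau)\,\mathrm{Id}$ on $B$, with $C_2=C_1+3$.

**3) Recursion.** Let $w'_t$ be the run with $z_i$ replaced by an independent copy, and put $\delta_t=\|w_t-w'_t\|$. Then $\delta_{i+1}\le2\alpha$. Let $\mathcal E_t$ be the event that both runs lie in $B$ through time $t$.

For $t>i$, the example $z_t$ is independent of $w_t,w'_t$ and $\mathcal E_t$. When $\delta_{t+1}^2$ is expanded, the conditional mean of the cross term is thus $-2\alpha\langle w_t-w'_t,\nabla R(w_t)-\nabla R(w'_t)\rangle$. Consequently,
$$\mathbb E[\delta_{t+1}^2\mathbf 1_{\mathcal E_{t+1}}]\le\Big(1+\frac{2C_2}m+\alpha^2\Big)\mathbb E[\delta_t^2\mathbf 1_{\mathcal E_t}].$$
Since $\alpha^2m=\alpha\tau\le\Gamma\le1$, we obtain $\mathbb E[\delta_{m+1}^2\mathbf 1_{\mathcal E_{m+1}}]\le C\alpha^2$. The loss is bounded and Lipschitz, so
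$$\mathbb E[f(w'_{m+1},z_i)-f(w_{m+1},z_i)]\le C\alpha+2m^{-3}\le C\alpha.$$
The average of the left side over $i$ is $\epsilon(\mathcal D,w_1)$. ∎

*Proof of Theorem 2.* Let $g=R-\widehat R_S$ and $X=\|w_{m+1}-w_1\|$. Then $\mathbb Eg(w_1)=0$ and
$$g(w_{m+1})\le g(w_1)+\|\nabla g(w_1)\|X+\tfrac12\|\nabla^2g(w_1)\|X^2+\tfrac13X^3.$$
Independence gives $\|\nabla g(w_1)\|_{L^2}\le m^{-1/2}$. The variables $\|\nabla^2f(w_1,z_i)\|$ are independent, lie in $[0,1]$ and have mean at most $h$. Hence
$$\|\nabla^2g(w_1)\|_{L^2}\le2h+\sqrt{h/m}\le3h+1/m.$$
Lemma 2 gives $\|X\|_{L^4}\le C\bar D$. The claim follows from Cauchy–Schwarz and $\bar D^2/m\le\bar D/\sqrt m+\bar D^3$. ∎

### A.3 Lower Bounds

The hard instance works in two stages. In the first half of the pass, one block of coordinates records the examples, while a second block moves far enough to switch on a repelling potential. In the second half, this potential pushes a third block along a direction in which the recorded examples have low loss. The second block is driven by the initial excess risk when that is large enough, and by gradient noise otherwise. We construct this driving block first.

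Call a $C^2$ function *regular* if its absolute value, its gradient and Hessian norms, and the Lipschitz constant of its Hessian are bounded by an absolute constant. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put $\omega=(1,-\sqrt2)$, $\mathcal L=\frac12(\omega\cdot\nabla)^2$ and $n=\lfloor m/2\rfloor$.

**Lemma 3.** *There are a smooth periodic $U:\mathbb R^2\to[0,\infty)$ vanishing near the origin, a function $\Phi$ such that $\Phi(P)-\langle e_1,P\rangle$ is a trigonometric polynomial, and a constant $c_1>0$ with*
$$\mathcal L\Phi-\nabla U\cdot\nabla\Phi\ge c_1\quad\text{everywhere}.$$

*Proof.* Write $P=(x,y)$, and let $[\,\cdot\,]$ denote the mean over a period. Since $\sqrt2$ is irrational, $\mathcal L$ is invertible on trigonometric polynomials of mean zero. It is also self-adjoint. Let
$$V=\sin x+\sin y+\sin(x+y).$$
On these three frequencies, $-\mathcal L$ has eigenvalues $\nu_1=\frac12$, $\nu_2=1$ and $\nu_3=\frac32-\sqrt2$. Put $\varphi_1=\mathcal L^{-1}\partial_xV=-\cos x/\nu_1-\cos(x+y)/\nu_3$. Then
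$$g:=\nabla V\cdot\nabla\varphi_1=\frac{\sin x\,(\cos x+\cos(x+y))}{\nu_1}+\frac{\sin(x+y)(\cos x+\cos y+2\cos(x+y))}{\nu_3}.$$
The product-to-sum formulas give
$$[g]=0,\qquad[g\sin x]=\frac1{4\nu_3},\qquad[g\sin y]=\frac1{4\nu_3}-\frac1{4\nu_1},\qquad[g\sin(x+y)]=0.$$
Put $\varphi_2=\mathcal L^{-1}g$. Integration by parts yields
$$c_\ast:=-[\nabla V\cdot\nabla\varphi_2]=\Big[g\Big(\frac{\sin x}{\nu_1}+\frac{\sin y}{\nu_2}+\frac{2\sin(x+y)}{\nu_3}\Big)\Big]=\frac{\nu_1+\nu_2-\nu_3}{4\nu_1\nu_2\nu_3}>0.$$
Let $\varphi_3=\mathcal L^{-1}(\nabla V\cdot\nabla\varphi_2+c_\ast)$ and $\Phi=x+s\varphi_1+s^2\varphi_2+s^3\varphi_3$. Then
$$\mathcal L\Phi-s\nabla V\cdot\nabla\Phi=s^3c_\ast-s^4\nabla V\cdot\nabla\varphi_3\ge s^3c_\ast/2$$
for a small fixed $s>0$.

Put $U_0=s(V-\min V)$ and translate one of its zeros to the origin. To flatten it there, let $U=\int_0^{U_0}\chi(r/s')\,dr$. The gradients of $U$ and $U_0$ differ only where $U_0\le s'$, and there both are $O(\sqrt{s'})$ because $U_0$ is smooth and nonnegative. A small fixed $s'$ gives the claim with $c_1=s^3c_\ast/4$. ∎

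**Lemma 4.** *There are absolute constants $c_0,\eta_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $\eta\le\eta_0$ and $\tau_0=\eta m$. Let $v$ be either*
$$\text{(a)}\ \ \min\{\sqrt{\Delta/\tau_0},\,1/\tau_0\}\qquad\text{or}\qquad\text{(b)}\ \ \eta^{2/3},$$
*and suppose $v\tau_0^2\ge C_0$. Then there is a regular loss $F_1(x,b)$, with $x\in\mathbb R^2$ and $b$ uniform on $\{\pm1\}^2$, such that $\nabla^2F_1(0,b)=0$ and its risk satisfies $R_1\ge0$ and $R_1(0)\le\Delta$.*

*Moreover, let $x_1=0$ and $x_{t+1}=x_t-\eta(\nabla F_1(x_t,b_t)+\zeta_t)$, where $\zeta_t$ is determined by the past, $\|\zeta_t\|\le c_0v$, and $b_t$ is independent of the past. Then:*

1. *With probability at least $3/4$, $\langle e_1,x_t\rangle\ge c_0v\tau_0$ for all $n<t\le m$.*
2. $\mathbb E\big|R_1(x_{m+1})-\frac1m\sum_tF_1(x_{m+1},b_t)\big|\le C\min\{1,v\tau_0\}/\sqrt m$.

*Proof.* **(a)** Take
$$F_1=\tfrac12v^2\tau_0\Big(1-\sin\frac{\langle e_1,x\rangle}{v\tau_0}\Big).$$
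Its derivatives of orders $0,1,2,3$ are bounded by $v^2\tau_0$, $v$, $1/\tau_0$ and $1/(v\tau_0^2)$, all at most $1$. Also $R_1(0)\le v^2\tau_0\le\Delta$.

If $c_0\le1/12$, then $\|x_t\|\le\frac58v\tau_0$ throughout. Each step therefore increases the first coordinate by at least $\eta v(\frac12\cos\frac58-\frac1{12})\ge\eta v/4$. Since $n\ge m/3$, the first claim follows. The second is trivial because $F_1$ does not depend on $b$.

**(b)** Let $\ell=\eta^{1/3}$, so that $v=\ell^2$ and $(\ell\tau_0)^2\ge C_0$. Fix a smooth periodic unit-speed curve $\gamma:\mathbb R\to\mathbb R^2$ with $\gamma(0)=\gamma''(0)=0$, for instance a closed curve with a straight segment through the origin. Take
$$F_1(x,b)=\ell^3U(x/\ell)-\langle b,\gamma(\langle\omega,x\rangle)\rangle.$$
This loss is regular and has zero Hessian at the origin. Its risk $\ell^3U(x/\ell)$ is nonnegative and vanishes there.

The rescaled iterates $P_t=x_t/\ell$ satisfy
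$$P_{t+1}=P_t-\eta\ell\big(\nabla U(P_t)+\zeta_t/v\big)+\sqrt{\eta\ell}\,\xi_t\,\omega,\qquad \xi_t=\langle b_t,\gamma'(\langle\omega,x_t\rangle)\rangle.$$
Given the past, $\xi_t$ has mean $0$ and variance $1$, and $|\xi_t|\le\sqrt2$. By Taylor's theorem and Lemma 3, the conditional mean of $\Phi(P_{t+1})-\Phi(P_t)$ is at least
$$\eta\ell\big(c_1-Cc_0-C\sqrt{\eta\ell}\big)\ge c_1\eta\ell/2,$$
provided $c_0$ and $\eta_0$ are small. These increments are bounded by $C\sqrt{\eta\ell}$. By Doob's inequality, their martingale part stays within $C\sqrt{\ell\tau_0}$ of zero with probability at least $3/4$. On that event, for $t>n$ and $C_0$ large,
$$\langle e_1,P_t\rangle\ge c_1\ell\tau_0/6-C\sqrt{\ell\tau_0}-C\ge c_1\ell\tau_0/8.$$
This proves the first claim when $c_0\le c_1/8$.

The difference in the second claim equals $\langle\frac1m\sum_tb_t,\gamma(\langle\omega,x_{m+1}\rangle)\rangle$. We have $\|\gamma(r)\|\le C\min\{1,|r|\}$ and $\mathbb E\|x_{m+1}\|^2\le C(v^2\tau_0^2+\eta\tau_0)\le Cv^2\tau_0^2$. Cauchy–Schwarz gives the claim. ∎

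*Proof of Theorem 3.* **The case $\Gamma\le\ln^{-3}m$.** The upper bound is Theorem 1. For the lower bound, let $z=(j,b)$ be uniform on $\{1,\dots,m^4\}\times\{\pm1\}$, and take
$$f(w,z)=\tfrac12\big(1-b\sin\langle e_j,w\rangle\big),\qquad w_1=0.$$
The risk is constant and all Hessians vanish at $w_1$. With probability at least $1-m^{-2}$ the sampled indices are distinct. In that case $\langle e_{j_t},w_{m+1}\rangle=\alpha b_t/2$, and the risk exceeds the empirical risk by $\frac12\sin(\alpha/2)$. Since $\alpha\ge1/m$, this gives $\epsilon(\mathcal D,w_1)\ge c\alpha$.

**The case $\Gamma\ge\ln^5m$.** There are five steps.

**1) Parameter estimates and the upper bound.** For large $m$,
$$\Delta+\alpha^{4/3}\tau\ge\alpha\ln m,\qquad D\tau\ge(\Gamma/2)^{1/3},\qquad D^2\sqrt m\ge\min\{\sqrt m,D\tau\}.\tag{7}$$
The first inequality is immediate if $\alpha\tau^3\ge\ln^3m$. Otherwise $\Delta/\alpha\ge\ln^2m-1$, and it holds again.

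If $D=1$, the second inequality follows from $\Gamma\le2\tau^3$ and the third is trivial. If $D<1$, then $D\tau=(\Delta\tau^3)^{1/2}+(\alpha\tau^3)^{2/3}$, which gives the second. The first then yields $D^2\ge\alpha\tau=\tau^2/m$, which gives the third.

In particular, $D/\sqrt m+1/m=o(D^3)$ uniformly in the parameters. The upper bound is trivial for $D=1$. For $D<1$ it follows from Theorem 2, since (7) gives $\bar D^2\le2D^2$.

**2) The loss.** We build a regular function $F$ and set $f=\frac12+F/K$, with $K$ a large absolute constant. SGD on $f$ is then SGD on $F$ with step $\eta=\alpha/K$.

Use option (a) of Lemma 4 if $\sqrt{\Delta\tau}\ge\alpha^{2/3}\tau$, and option (b) otherwise. Put
$$\delta=\frac{c_0^2}{2\|\chi'\|_\infty},\qquad D_0=\min\{1,v\tau_0\},\qquad E=\frac{\delta D_0^2}{\tau_0},\qquad\kappa=E^{1/3}.$$
Then $D/(2K^{5/3})\le D_0\le D$. For fixed $K$ and large $m$, (7) implies
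$$v\tau_0^2\ge C_0,\qquad\kappa\le D_0,\qquad\kappa\tau_0\ge c\ln^{10/9}m.\tag{8}$$

Let $N=m^2$ and $z=(b,j)$, with $j$ uniform on $\{1,\dots,N\}$ and independent of $b$. Assign a unit vector $v_A$ to each $n$-element set $A\subset\{1,\dots,N\}$, so that $\langle v_A,v_B\rangle\le1/2$ for $A\ne B$. If $h>0$, take these vectors orthonormal. If $h=0$, normalized random sign vectors and Hoeffding's inequality provide them in dimension $O(m\ln m)$.

The parameter is $w=(x,u,q)$, where $x\in\mathbb R^2$, $u\in\mathbb R^N$, and $q$ lies in the space of the $v_A$. We start at $w_1=0$. Let $\Pi$ be the projection of $\mathbb R^N$ orthogonal to the all-ones vector. Put $u^A=\frac\eta m\Pi\mathbf 1_A$ and $\varrho=\eta/(4m)$. Fix a smooth compactly supported $\psi$ that is the identity on $[-1,1]$. Define
$$\Psi(q)=E\Big(e^{-\|q\|^2/(2\kappa^2)}+e^{-\sqrt{\kappa^2+\|q\|^2}/D_0}\Big),$$
$$\vartheta_A(q)=h\,\frac{\langle v_A,q\rangle^2}{1+\|q\|^2}+\frac{(\langle v_A,q\rangle-0.9\|q\|)_+^3}{(1+\|q\|^2)^{3/2}}.$$
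Finally, let $F=F_1+\dots+F_5$, with $F_1(x,b)$ from Lemma 4 and
$$\begin{aligned}
F_2&=-\frac1m\Big(\psi(\langle e_j,u\rangle)-\frac1N\sum_i\psi(\langle e_i,u\rangle)\Big)&&\text{(records the sample)},\\
F_3&=\varrho^3\sum_A\chi\Big(1-\frac{\|u-u^A\|^2}{\varrho^2}\Big)\big(1-\sin\langle v_A,q\rangle\big)&&\text{(selects a direction)},\\
F_4&=\chi\Big(\frac{\langle e_1,x\rangle}{c_0v\tau_0}\Big)\Psi(q)&&\text{(pushes along it)},\\
F_5&=\sum_A\Big(\frac nN-\mathbf 1\{j\in A\}\Big)\vartheta_A(q)&&\text{(lowers the training loss)}.
\end{aligned}$$

**3) Admissibility.** The functions $F_1$ and $F_2$ are regular. For $F_3$, consider distinct vectors $k,k'\in\mathbb Z_{\ge0}^N$ with coordinate sums at most $m$. Since $N>2m$, their difference has both a zero and a nonzero coordinate. Hence
$$\frac\eta m\|\Pi k-\Pi k'\|\ge\frac{\eta}{\sqrt2\,m}>2\varrho.\tag{9}$$
The summands of $F_3$ thus have disjoint supports, and their derivatives of order $i\le3$ are $O(\varrho^{3-i})$. Similarly, the derivatives of $F_4$ are $O(\kappa^{3-i})$, because $E=\kappa^3$ and $\kappa\le D_0\le v\tau_0$.

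The first part of $F_5$ is a quadratic form of norm at most $h$, divided by $1+\|q\|^2$, and is regular. In the second part, the cones $\{\langle v_A,q\rangle\ge0.9\|q\|\}$ meet only at the origin, since $2\arccos0.9<\pi/3$. The combined numerator is therefore $C^2$. Its derivatives of order $i\le2$ are $O(\|q\|^{3-i})$, and its Hessian is $O(1)$-Lipschitz. Division by $(1+\|q\|^2)^{3/2}$ makes it regular.

None of these bounds depends on $K$. We can thus fix $K\ge\max\{2,1/\eta_0,18/\delta\}$ so that $f$ is admissible, and then choose $m_0$.

The terms $F_2$ and $F_5$ have mean zero at every point. So the risk of $F$ is $R_1+F_3+F_4\ge0$, and at the origin it equals $R_1(0)\le\Delta$. Only $F_5$ contributes to the Hessian at the origin, with norm at most $2h$. Hence (1) holds.

**4) The trajectory.** Let $k_t=\sum_{s\le t}e_{j_s}$. We claim that $u_{t+1}=\frac\eta m\Pi k_t$. At all points of this form the coordinates lie in $[-1,1]$, and by (9) each cutoff in $F_3$ is locally constant. Only $F_2$ moves $u$, and the claim follows by induction.

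Consequently, $F_3$ is active only at step $n+1$, and only if $j_1,\dots,j_n$ are distinct. This event has probability at least $1-n^2/(2N)\ge7/8$. The $q$-gradients of $F_4$ and $F_5$ vanish at $q=0$, so $q$ stays zero until $F_3$ acts.

Suppose the indices are distinct, and let $A=\{j_1,\dots,j_n\}$. Then $q_{n+2}=\eta\varrho^3v_A$, where $\eta\varrho^3\ge cm^{-7}$. On the ray $q=rv_A$, $r\ge0$, every $\vartheta_B$ with $B\ne A$ vanishes together with its gradient. The gradients of $\Psi$ and $\vartheta_A$ are parallel to $v_A$. The function
$$\vartheta(r):=\vartheta_A(rv_A)=\frac{hr^2}{1+r^2}+\frac{10^{-3}r^3}{(1+r^2)^{3/2}}$$
satisfies $0\le\vartheta'(r)\le3r$. The outward force $G(r)=-\frac d{dr}\Psi(rv_A)$ is nonnegative, and direct differentiation gives
$$G(r)\ge\frac{\kappa r}2\ \text{ on }[0,\kappa],\qquad G(r)\ge\frac E{6D_0}\ \text{ on }[\kappa,D_0].$$
It follows that $q_t=r_tv_A$ with $r_t>0$ for all $t\ge n+2$, and
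$$r_{t+1}\ge\Big(1-\frac{3\eta}{2m}\Big)r_t+\eta\,\chi\Big(\frac{\langle e_1,x_t\rangle}{c_0v\tau_0}\Big)G(r_t).\tag{10}$$

The block $x$ follows the recursion of Lemma 4 with $\zeta_t=\nabla_xF_4(w_t)$. By the choice of $\delta$,
$$\|\zeta_t\|\le\frac{2E\|\chi'\|_\infty}{c_0v\tau_0}\le c_0v.$$
So with probability at least $3/4-1/8>1/2$, the first $n$ indices are distinct and the cutoff in (10) equals $1$ at all remaining steps.

On this event, $r_{t+1}\ge(1+\eta\kappa/4)r_t$ while $r_t\le\kappa$. By (8), $r_t$ reaches $\kappa$ within $C\ln m/(\eta\kappa)=o(m)$ steps, which leaves at least $m/4$ steps. While $\kappa\le r_t\le D_0$, inequality (10) and $\eta\le\delta/18$ give
$$r_{t+1}\ge r_t+\frac{\delta D_0}{12m}.$$
If $r_t$ ever exceeds $D_0$, then (10) keeps it above $D_0/2$. In either case,
$$r_{m+1}\ge\delta D_0/48.\tag{11}$$

**5) The generalization error.** We add the contributions of the five terms. The terms $F_3$ and $F_4$ do not depend on the example and contribute nothing. The term $F_2$ contributes at least $-2/m$. By Lemma 4, $F_1$ contributes at least $-CD_0/\sqrt m$.

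If the first $n$ indices are not distinct, $F_5$ contributes zero. Otherwise at least $n$ training indices lie in $A$, and it contributes at least
$$\Big(\frac nm-\frac nN\Big)\vartheta(r_{m+1})\ge\frac14\vartheta(r_{m+1})\ge0.$$
Since (11) holds with probability at least $1/2$,
$$K\epsilon(\mathcal D,w_1)\ge\frac18\,\vartheta\Big(\frac{\delta D_0}{48}\Big)-\frac{CD_0}{\sqrt m}-\frac2m\ge c\,(hD^2+D^3).$$
The last inequality uses step 1. For $h=0$ the dimension is $2+m^2+O(m\ln m)$, and all Hessians vanish at $w_1$. ∎

*Proof of Corollaries 1 and 2.* Corollary 1 is Theorem 3 with $\Gamma=m^{3-4a}$ and $D=\min\{1,m^{1-5a/3}\}$.

For Corollary 2, the two limits imply $\bar D^2=\alpha m\Delta+\alpha^2m\ln m+\alpha^{10/3}m^2\to0$, and Theorem 2 applies. Conversely, if one limit fails, then $D$ is bounded away from zero along a subsequence. Along it, either $\Gamma=\Omega(\tau^2)=\Omega(\ln^6m)$ or $\Gamma=\Omega(m^{3/5})$, according to which limit fails. Theorem 3 then bounds $\epsilon^\star$ away from zero. The assumption $\tau\ge\ln^3m$ is used only in the first alternative, which cannot occur when $\Delta=0$. ∎
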